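# The invariant distribution of approximate $(r,\theta)$ swaps in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terenin and Thorngren constructed a piecewise deterministic sampler whose transition function exchanges speed with angle of incidence. They implemented it through an approximation whose error was expected to vanish as the dimension $p$ grows. We ask what distribution the approximate process samples. For all smooth, well-conditioned, strongly log-concave targets $\pi$ and a general class of approximations, we prove that its invariant distribution approaches a tempered target $\pi^\beta$ in total variation, and we compute $\beta$. For the published approximation, $1-\beta\approx0.229/\sqrt p$, and the error does not vanish. On Gaussian targets the total variation error tends to about $0.064$ at every fixed positive refreshment rate, although $\pi$ is exactly invariant without refreshment. On Student targets in high dimension, the process is transient. The log-concave analysis rests on a hidden conservation law. That law also shows that the exact swap estimates the mean log-density with asymptotically one third of the variance of the bouncy particle sampler.

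**Keywords:** Asymptotic Bias, Bouncy Particle Sampler, Markov Chain Monte Carlo, Piecewise Deterministic Markov Process, Scaling Limit

## 1. Introduction

Samplers built from piecewise deterministic Markov processes (PDMPs) [1,2] avoid the discretization error of many other continuous-time methods. Their correctness rests on a balance between the rate at which the velocity changes and the rule by which it changes. For the bouncy particle sampler (BPS) [3], that rule is a reflection, which is easy to compute exactly.

Terenin and Thorngren [4] found a nonlinear rule, in which the incoming speed sets the outgoing angle and the incoming angle sets the outgoing speed. To run it, they replaced the function linking speed and angle by its large-dimension form. Each transition then becomes more accurate as the dimension grows. However, the process also takes longer to forget its errors, so it is unclear what it samples in the long run.

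Existing theory does not decide this. Perturbation results for PDMPs [5–7] bound the bias from above, with constants that depend on the rate of mixing. Hypocoercivity [8,9] gives rates, up to constants, for exact samplers. Scaling limits of the log-density are known for the BPS [10] and the forward event-chain sampler [11], on standard Gaussian targets and starting from a known invariant distribution. Shiba and Kamatani [11] leave dependent targets as future work. In the regime of fixed refreshment rate used in [4], the limit theorem of [12] concerns individual coordinates. See [13] for a survey.

In this work we identify the unknown invariant distribution itself, asymptotically in total variation, with no product structure or symmetry assumed of the target. Section 2 gives background, and Section 3 proves the main result, Theorem 8. Sections 4 and 5 treat Gaussian and Student targets. Section 6 discusses how to remove the bias.

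## 2. Piecewise Linear Markov Processes

Let $\pi\propto e^{-U}$ on $\mathbb R^p$, with $p\ge3$. A piecewise linear Markov process $Z_t=(X_t,V_t)$ has three components.

1. Deterministic dynamics: $\dot x=v$ and $\dot v=0$.
2. Switching rate: bounces occur at rate $\lambda(x,v)=(v\cdot\nabla U(x))_+$.
3. Transition function: a bounce replaces $v$ by $F_x(v)$.

In the *refreshed* process, $v$ is also redrawn from $\gamma=\mathrm N(0,I)$ at the times of an independent Poisson process of rate $\rho$. The positions at these times form a Markov chain, the *refreshment chain*. Since Poisson arrivals see time averages, its invariant distributions are exactly the $x$-marginals of those of the process. A flight without bounces can end anywhere, so the chain is Lebesgue-irreducible and has at most one invariant distribution. We denote it by $\tilde\pi$.

Except in Lemma 2 and Section 5, we consider a sequence of targets indexed by $p$ satisfying the following.

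**(A1)** $U$ is smooth, and $H=\nabla^2U$ satisfies $mI\preceq H\preceq MI$, with $m,M>0$ independent of $p$.

We normalize $\min U=U(0)=0$. The symbol $\lesssim$ hides constants independent of $p$, for $p$ large. A sequence has *bounded moments* if each absolute moment has finite limit superior. Norms $\|\cdot\|$ are $L^2$ norms, with the Hilbert–Schmidt norm on matrices.

We use the following standard consequences of (A1); see [14]. We have $2mU\le|\nabla U|^2\le2MU$ and $\mathbb EU\asymp p$. The log-Sobolev inequality $\operatorname{Ent}(f^2)\le(2/m)\|\nabla f\|^2$ holds, so Lipschitz functions are sub-Gaussian with dimension-free constants. For a vector field $J$, put $DJ=\operatorname{div}J-J\cdot\nabla U$. Integration by parts gives
$$\langle DJ_1,DJ_2\rangle=\mathbb E\operatorname{tr}(\nabla J_1\nabla J_2)+\mathbb E\,J_1\cdot HJ_2,\qquad \big\||\nabla U|f\big\|^2\le2Mp\|f\|^2+4\|\nabla f\|^2.\tag{1}$$
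Taking $J_1=J_2=\nabla U$ yields
$$\big\|\Delta U-|\nabla U|^2\big\|^2\lesssim p.\tag{2}$$
Finally, $|X|$ stochastically dominates $\chi_p/\sqrt M$ under $\pi$. Hence $p/|\nabla U|^2$ has bounded moments, and exceeds a suitable constant only with exponentially small probability.

## 3. Swap Processes

Let $n=\nabla U/|\nabla U|$, $r=|v|$ and $u=v/r$. Write $u=\cos\theta\,n+\sin\theta\,e$, where $e\perp n$ is a unit vector and $\theta\in[0,\pi]$. Bounces occur only when $\theta<\pi/2$.

**Definition 1.** A *calibration* is an increasing bijection $\Theta:(0,\infty)\to(0,\pi/2)$ whose associated distribution function $G=\sin^{p-1}\Theta$ satisfies $\int r^{-1}\,dG<\infty$. Its *swap* is the transition function
$$F_x(v)=\Theta^{-1}(\theta)\,\big[-\cos\Theta(r)\,n+\sin\Theta(r)\,e\big].$$
Its *matched law* $\nu$ is the isotropic velocity distribution whose speed has law proportional to $r^{-1}dG(r)$.

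Integrating the differential equation of [4] shows that its exact swap has $G=G_*$, the distribution function of $\chi_{p+1}$. In that case $\nu=\gamma$. Other calibrations turn out to be exact too, provided that the process is never refreshed. The proof combines flux balance [15] with reversibility up to a velocity flip [16].

**Lemma 2.** Let $U$ be smooth, with a single critical point and $\mathbb E_\pi|\nabla U|<\infty$. For every calibration, the unrefreshed process started from $\mu=\pi\otimes\nu$ is nonexplosive and stationary. Moreover, $(X_{T-t},-V_{T-t})_{t\le T}$ has the same law as $(X_t,V_t)_{t\le T}$.

*Proof.* Fix $x$. Under the normalized measure $\lambda\,d\nu$, the variables $G(r)$, $\sin^{p-1}\theta$ and $e$ are independent and uniform. The map $v\mapsto-F_x(v)$ exchanges the first two and negates the third. It is therefore an involution preserving $\lambda\,d\nu$.

Write $\check f(x,v)=f(x,-v)$. The identity $\langle g,Tf\rangle_\mu=\langle\check f,T\check g\rangle_\mu$ follows for the jump kernel $Tf=\lambda\,f\circ F$. Since $\lambda-\check\lambda=v\cdot\nabla U$, it also holds for the flight kernel
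$$Tf(x,v)=e^{-\int_0^t\lambda(x+sv,v)\,ds}f(x+tv,v).$$
Expanding in the number and times of bounces, it holds for the semigroup $P_t$ of the process killed at explosion.

Taking $g=1$ gives $\mu P_t\le\mu$. The expected number of bounces by time $T$ is thus at most $T\,\mathbb E_\mu\lambda<\infty$. So there is no explosion, and $\mu P_t=\mu$. The reversal statement follows from the identity and the Markov property. ∎

Approximating the calibration therefore amounts to refreshing from $\gamma$ when one should refresh from $\nu$. This leads us to ask: if the two laws become indistinguishable as $p\to\infty$, does $\tilde\pi$ approach $\pi$? We work under the following conditions.

**(A2)** Under $G$, $r/\sqrt p\to1$ in probability, and both $r/\sqrt p$ and $\sqrt p/r$ have bounded moments.

**(A3)** The function $\delta=d\gamma/d\nu-1$ exists, and $\mathbb E_\nu\delta^2\lesssim1/p$.

**(A4)** $\rho\sqrt p\to\infty$ and $\rho/\sqrt p\to0$. This includes every fixed $\rho>0$.

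Unless marked otherwise, expectations refer to $\mu$ and the stationary unrefreshed process. Define
$$Y=\frac{U-\mathbb EU}{\sqrt p},\qquad b=-(p-1)\ln\sin\theta,\qquad w=-\ln G(r),\qquad B=b+w.$$
A bounce exchanges $b$ and $w$, so it preserves $B$.

Under $\mu$, the variables $x,b,w$ are independent. The variable $b$ is stochastically smaller than $\mathrm{Exp}(1)$ and converges in law to $\chi_1^2/2$. The variable $w$ is exactly $\mathrm{Exp}(1)$ under $G$. By (A2), it has this limit and bounded moments under $\nu$. Thus $B$ and $1/\sin\theta$ have bounded moments, and both the mean and the variance of $B$ tend to $3/2$.

We first describe the law of $Y$. Let $q_p$ be its density, and put $N=\sqrt p\,\nabla U/|\nabla U|^2$ and $S=DN$. For $\zeta\in C_c^\infty(\mathbb R)$,
$$D(\zeta(Y)N)=\zeta'(Y)+\zeta(Y)S.\tag{3}$$

**Lemma 3.** We have $\|S\|\lesssim1$, and $\mathbb Ee^{tY}\lesssim1$ for each real $t$. Every subsequence has a further subsequence along which $\sqrt{q_p}\to\sqrt q$ strongly in $L^2(\mathbb R)$ and weakly in $H^1(\mathbb R)$, where $q$ is a continuous log-concave probability density.

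*Proof.* Direct calculation gives
$$S=\sqrt p\,\frac{\Delta U-|\nabla U|^2-2n\cdot Hn}{|\nabla U|^2},$$
which is bounded in $L^2$ by (2). The function $\sqrt U$ is $\sqrt{M/2}$-Lipschitz. With $\Lambda=\sqrt U-\mathbb E\sqrt U$, we have $|Y|\lesssim|\Lambda|+(1+\Lambda^2)/\sqrt p$, which gives the exponential moments.

The left side of (3) has mean zero, so $q_p'(y)=q_p(y)\,\mathbb E[S\mid Y=y]$. Hence $\sqrt{q_p}$ is bounded in $H^1$, and tightness gives the convergence.

Adding an independent $\mathrm{Exp}(1)$ variable to $U$ produces a density proportional to $e^{-t}\operatorname{Vol}\{U\le t\}$. This is log-concave by the Brunn–Minkowski inequality. The addition does not affect the limit law of $Y$, and log-concavity survives weak limits. ∎

It suffices to prove our results along such subsequences, so we fix one and let $\mathcal I$ be the interval $\{q>0\}$. The next lemma is the conservation law.

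**Lemma 4.** The function $C=U-B$ satisfies
$$\mathbb E\big[C(Z_t)-C(Z_0)\big]^2\lesssim \frac t{\sqrt p}+\frac{t^2}p.$$

*Proof.* Bounces preserve $C$. Almost surely no flight meets $\{\sin\theta=0\}$ or the origin. During a flight, $\frac d{dt}\cos\theta=r\sin\theta\,(e\cdot Hu)/|\nabla U|$, so
$$\dot b=\frac{(p-1)\,r\cos\theta\,(e\cdot Hu)}{\sin\theta\,|\nabla U|}.\tag{4}$$
Therefore $\dot C=(v\cdot\nabla U)\,\xi_1-\xi_2$, where
$$\xi_1=1-\frac{(p-1)\,e\cdot He}{|\nabla U|^2},\qquad\xi_2=\frac{(p-1)\,r\cos^2\theta\,(e\cdot Hn)}{\sin\theta\,|\nabla U|}.$$

Given $x$, the variables $r,\theta,e$ are independent, and $(p-1)\,e\cdot He$ has mean $\Delta U-n\cdot Hn$ and variance $O(p)$. Also $\mathbb E[\lambda\mid x,e]\lesssim|\nabla U|$. With (2), this shows that $\xi_1\to0$ in probability and $\mathbb E\lambda\xi_1^2\lesssim p^{-1/2}$. The bounds $\mathbb E[(e\cdot Hn)^2\mid x]\lesssim1/p$ and $(p-1)\cos^2\theta\le2b$ give $\mathbb E\xi_2^2\lesssim1/p$. So $\xi_2$ contributes $O(t^2/p)$.

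For $\xi_1$ we use a forward–backward martingale argument, as in Lyons and Zheng [17]. Neither a bounce nor the flip $v\mapsto-v$ changes $\xi_1$. Let $\Sigma_t$ be the sum of its values at the bounces in $[0,t]$. The martingale $\Sigma_t-\int_0^t\lambda\xi_1\,ds$ has second moment $t\,\mathbb E\lambda\xi_1^2$. By Lemma 2, the variable $\Sigma_t-\int_0^t\check\lambda\xi_1\,ds$ has the same law. Subtracting, $\int_0^t(v\cdot\nabla U)\xi_1\,ds$ has second moment at most $4t\,\mathbb E\lambda\xi_1^2$. ∎

Let $\mathcal A$ be the generator of the unrefreshed process on $L^2(\mu)$. By Dynkin's formula,
$$\mathcal Ah=v\cdot\nabla_xh+\lambda(h\circ F-h)$$
whenever $h\in L^2$ is $C^1$ along almost every line and both terms are in $L^2$. Let $\Pi$ denote averaging over $v\sim\nu$. The involution in Lemma 2 gives $\Pi(\lambda\,h\circ F)=\Pi(\check\lambda h)$, so $\Pi\mathcal Ah=D\,\Pi(vh)$.

Let $\tau\sim\mathrm{Exp}(\rho)$ be independent of the process, and put
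$$R=\rho(\rho-\mathcal A)^{-1},\qquad\mathcal E(f,h)=\tfrac12\mathbb E\big[(f(Z_\tau)-f(Z_0))(h(Z_\tau)-h(Z_0))\big].$$
By stationarity, $\mathcal E(f):=\mathcal E(f,f)=\langle f,(I-R)f\rangle$. For functions of $x$ alone, Lemma 2 gives $\mathcal E(f,h)=\langle f,(I-R)h\rangle$. Dissipativity of $\mathcal A$ gives $\langle Rf,(I-R)f\rangle\ge0$, and hence
$$\|(I-R)f\|^2\le\mathcal E(f)\le\|f\|^2-\|Rf\|^2.\tag{5}$$
Since $-\mathcal Ah=(I-R)(\rho-\mathcal A)h$, and $R^*$ is $R$ conjugated by the flip, every $f\in L^2(\pi)$ satisfies
$$|\langle f,D\,\Pi(vh)\rangle|\le\mathcal E(f)^{1/2}\,\|(\rho-\mathcal A)h\|.\tag{6}$$

We apply (6) to two test functions. The first is in the spirit of hypocoercivity [8,9]. The second gives a sharp constant.

**Lemma 5.** Let $f\in L^2(\pi)$. For every vector field $J\in H^1(\pi)$,
$$|\langle f,DJ\rangle|\lesssim\mathcal E(f)^{1/2}\big[(1+\rho)\|J\|+\|\nabla J\|+\|J\cdot\nabla U\|\big].\tag{7}$$
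For each fixed $\zeta\in C_c^\infty(\mathbb R)$, uniformly in $f$,
$$|\langle f,D(\zeta(Y)N)\rangle|^2\le p\,\mathcal E(f)\Big[\tfrac23\int\zeta^2q+o(1)\Big].\tag{8}$$

*Proof.* By (1), it suffices to prove (7) for smooth compactly supported $J$. Let $\omega(v)=\sin\Theta(r)\,u$. Its tangential part $\sin\Theta(r)\sin\theta\,e$ is unchanged by a bounce, and its jump is $-\sin(\theta+\Theta(r))\,n$. Take
$$h=c\,\omega\cdot J,\qquad c=\frac p{\mathbb E[r\sin\Theta(r)]}\lesssim\sqrt p.$$
Then $\Pi(vh)=J$ and $\|h\|\lesssim\|J\|$.

Since $(p-1)\cos^2\theta\le2b$ and $(p-1)\cos^2\Theta\le2w$,
$$|\lambda(h\circ F-h)|\le c\,r\,|\cos\theta|\,(|\cos\theta|+\cos\Theta)\,|J\cdot\nabla U|\lesssim\frac r{\sqrt p}\,B\,|J\cdot\nabla U|.$$
For a matrix $A$ and uniform $u$, we have $\mathbb E(u\cdot Au)^2\le[(\operatorname{tr}A)^2+2|A|^2]/p^2$. Thus $\|v\cdot\nabla_xh\|\lesssim\|\operatorname{div}J\|+\|\nabla J\|$. Writing $\operatorname{div}J=DJ+J\cdot\nabla U$ and using (1) and (6) proves (7).

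For (8), put $a=\operatorname{sgn}(\cos\theta)\sqrt{2b}$ and $s=\sqrt{2w}$. Then $B=(a^2+s^2)/2$, and a bounce maps $(a,s)$ to $(-s,a)$. In the limit, $a$ is standard Gaussian and $s$ is independent with density $se^{-s^2/2}$. Under this law, Gaussian integration by parts shows that
$$\mathcal A_\infty k=\partial_ak+a_+\,[k(-s,a)-k(a,s)]$$
has mean zero whenever $k$ and $\partial_ak$ grow polynomially. Define
$$k(a,s)=\begin{cases}k_0(s)+\dfrac{a(3-s^2)}2-\dfrac{a^3}6,&a\le0,\\[2ex]\displaystyle e^{a^2/2}\int_a^\infty e^{-t^2/2}\Big[t\,k(-s,t)+\frac{t^2+s^2-3}2\Big]dt,&a>0,\end{cases}$$
where $k_0(s)=s^3/6-s/2+\sqrt{\pi/2}\,(s^2/2-1)$.

Because $\int_0^\infty k_0(t)\,te^{-t^2/2}dt=0$, the second expression tends to $k_0(s)$ as $a\downarrow0$. Differentiating each expression gives $\mathcal A_\infty k=\frac32-B$. So $k$ is $C^1$ in $a$, and $k$ and $\partial_ak$ grow polynomially. Taking the mean of $\mathcal A_\infty(Bk)=ak+B(\frac32-B)$ shows that $ak$ has mean $3/2$ under the limit law.

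Now take $h=\sqrt p\,\zeta(Y)\,k(a,s)/|\nabla U|$. Since $r\cos\theta-a\to0$ in probability with bounded moments,
$$\Pi(vh)=\mathbb E[r\cos\theta\,k]\;\zeta(Y)N=\big(\tfrac32+o(1)\big)\,\zeta(Y)N.$$
Furthermore,
$$\frac{\mathcal Ah}{\sqrt p}=\zeta(Y)\Big[\frac{\dot a}{|\nabla U|}\,\partial_ak+r(\cos\theta)_+\big(k(-s,a)-k(a,s)\big)\Big]+k\;v\cdot\nabla\frac{\zeta(Y)}{|\nabla U|}.$$
On the support of $\zeta(Y)$ we have $|\nabla U|^2\asymp p$, so the last term is $O(p^{-1/2})$ in $L^2$. By (4),
$$\frac{\dot a}{|\nabla U|}=\frac{r\cos\theta}a\cdot\frac{(p-1)\,e\cdot Hu}{\sin\theta\,|\nabla U|^2}.$$
Both factors tend to $1$ in probability, the second because $\xi_1\to0$. Both have bounded moments, the first being at most $r/\sqrt{p-1}$.

It follows that $\mathcal Ah/\sqrt p-\zeta(Y)(\frac32-B)\to0$ in $L^2$. By (A4), $\rho\|h\|/\sqrt p\to0$. Therefore $\|(\rho-\mathcal A)h\|^2/p\to\frac32\int\zeta^2q$, and (6) gives (8). ∎

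The next two lemmas identify the limit of the forms $p\mathcal E$. The mode of convergence is modeled on that of Kuwae and Shioya [18].

**Lemma 6.** Let $f_p\in L^2(\pi)$ satisfy $\|f_p\|^2+p\mathcal E(f_p)\lesssim1$. Then the variables $f_p^2$ are uniformly integrable. Along a subsequence, $f_p-g(Y)\to0$ in probability, where $g\in L^2(q)$ is locally absolutely continuous on $\mathcal I$ and
$$\tfrac32\int(g')^2q\le\liminf p\,\mathcal E(f_p).$$

*Proof.* Write $f=f_p$, and let $\varepsilon=(1+\rho)/\sqrt p$, which tends to zero. By (7),
$$|\langle f,DJ\rangle|\lesssim\varepsilon\,(\|J\|+\|\nabla J\|)+p^{-1/2}\|J\cdot\nabla U\|.\tag{9}$$

*Smoothing.* Let $\bar f\in H^2(\pi)$ solve $\bar f-\varepsilon D\nabla\bar f=f$. By (1), $\|\nabla^2\bar f\|\le\|D\nabla\bar f\|$. Taking $J=\nabla\bar f$ in (9) and using (1) again,
$$\|\nabla\bar f\|^2+\varepsilon\|D\nabla\bar f\|^2=-\langle f,DJ\rangle\lesssim\|\nabla\bar f\|+\varepsilon\|D\nabla\bar f\|.$$
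Hence $\|\nabla\bar f\|\lesssim1$, $\|\nabla^2\bar f\|\lesssim\varepsilon^{-1/2}$ and $\|f-\bar f\|\lesssim\varepsilon^{1/2}$. The log-Sobolev inequality makes $\bar f^2$ uniformly integrable, and therefore $f^2$ as well.

*The tangential gradient.* Let $\eta\ge0$ be smooth, supported in $[\frac12,2]$ and equal to $1$ on $[\frac34,\frac54]$. Put
$$A=\eta(U/\mathbb EU)\,(I-nn^T),\qquad J=A\nabla\bar f.$$
Then $J\cdot\nabla U=0$. On the support of $A$ we have $|\nabla n|\le M\sqrt p/|\nabla U|\lesssim1$, so $|\nabla J-A\nabla^2\bar f|\lesssim|\nabla\bar f|$.

Thus (9) gives $|\langle f,DJ\rangle|\lesssim\varepsilon^{1/2}$. Since $\operatorname{tr}(\nabla^2\bar f\,A\,\nabla^2\bar f)\ge0$, identity (1) gives $-\langle D\nabla\bar f,DJ\rangle\lesssim\varepsilon^{-1/2}$. Consequently
$$\langle\nabla\bar f,A\nabla\bar f\rangle=-\langle f,DJ\rangle-\varepsilon\langle D\nabla\bar f,DJ\rangle\lesssim\varepsilon^{1/2}.\tag{10}$$

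*Averaging over contours.* The principal curvatures of $\{U=t\}$ are at least $c_t=m/\sqrt{2Mt}$, so its Ricci curvature is at least $(p-2)c_t^2$. By Lichnerowicz's theorem [14], its surface measure has spectral gap at least $(p-1)c_t^2$. This is bounded below for $t\asymp p$.

The conditional law of $X$ given $U=t$ has surface density proportional to $1/|\nabla U|$, which varies by a factor of at most $\sqrt{M/m}$. That law therefore has a bounded Poincaré constant too. Put $g_p(Y)=\mathbb E[\bar f\mid Y]$. Applying (10) where $|U/\mathbb EU-1|\le\frac14$, and uniform integrability elsewhere, gives $\|f-g_p(Y)\|\to0$.

*Passing to the limit.* By (3),
$$\Big|\int g_pq_p\,\zeta'\Big|=\big|\mathbb E\,\zeta(Y)(N\cdot\nabla\bar f+S\bar f)\big|\lesssim\sup|\zeta|.$$
So $g_pq_p$ is bounded in $L^1$ and in variation. By Helly's theorem, $g_p$ converges along a subsequence to some $g$, almost everywhere on $\mathcal I$. Set $g=0$ elsewhere.

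Since $q_p\to q$ in $L^1$, we obtain $f-g(Y)\to0$ in probability. Uniform integrability then gives $g_p\sqrt{q_p}\to g\sqrt q$ in $L^2(\mathbb R)$. Pairing this with the weak convergence in Lemma 3,
$$\langle f,D(\zeta(Y)N)\rangle=\int g_p\sqrt{q_p}\,\big[\zeta'\sqrt{q_p}+2\zeta(\sqrt{q_p})'\big]+o(1)\longrightarrow\int g\,(\zeta q)'.$$
By (8),
$$\Big|\int g\,(\zeta q)'\Big|^2\le\tfrac23\,\liminf p\mathcal E(f_p)\int\zeta^2q.$$
This extends to $\zeta\in H^1$ with compact support in $\mathcal I$, so $\zeta q$ may be any test function on $\mathcal I$. The Riesz representation theorem completes the proof. ∎

**Lemma 7.** Let $h=\psi(Y)$, where $\psi'\in C_c^\infty(\mathcal I)$, and let $W=\psi'(Y)(B-\frac32)$. Then
$$p\,\mathcal E(h)\to\tfrac32\int(\psi')^2q,\qquad\big\|\sqrt p\,(I-R)h-W\big\|\to0.$$
If $f_p$ converges to $g$ as in Lemma 6, then also $p\,\mathcal E(f_p,h)\to\frac32\int g'\psi'q$.

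*Proof.* By Taylor's theorem, $\sqrt p\,h-W$ differs by $O(p^{-1/2})$ in $L^2$ from
$$\sqrt p\;\psi\big(Y-(B-\tfrac32)/\sqrt p\big).$$
The latter is a function of $C$ with Lipschitz constant $\sup|\psi'|$. Lemma 4 and (A4) give
$$\mathcal E(C)\lesssim\frac1{\rho\sqrt p}+\frac1{\rho^2p}\to0,$$
so $\mathcal E(\sqrt p\,h-W)\to0$. Applying (5) to $W$,
$$p\,\mathcal E(h)+\|RW\|^2\le\|W\|^2+o(1)=\tfrac32\int(\psi')^2q+o(1).$$
Lemma 6 gives the matching lower bound on $p\mathcal E(h)$. This proves the first claim and forces $\|RW\|\to0$. The second claim follows because $\|(I-R)(\sqrt p\,h-W)\|\to0$ by (5).

For the third, apply Lemma 6 to $f_p+th$ with $t$ fixed. The terms in $t^2$ cancel in the limit, leaving
$$\liminf\;2t\Big[p\,\mathcal E(f_p,h)-\tfrac32\int g'\psi'q\Big]\ge-\limsup p\,\mathcal E(f_p).$$
Now let $t\to\pm\infty$. ∎

We can now answer our question. The scaling resembles that of the Einstein relation of Lebowitz and Rost [19]: a perturbation of size $p^{-1/2}$ acts for order $p$ steps.

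**Theorem 8.** Assume (A1)–(A4). For all large $p$, the invariant distribution $\tilde\pi$ of the refreshed swap exists. Let $\pi_\beta\propto e^{-\beta U}$, where
$$\beta=1+\tfrac23\,(\mathbb E_\gamma w-\mathbb E_\nu w).$$
Then $\|\tilde\pi-\pi_\beta\|_{\mathrm{TV}}\to0$. Along any subsequence, $\|\tilde\pi-\pi\|_{\mathrm{TV}}\to0$ if and only if $\sqrt p\,(\beta-1)\to0$.

*Proof.* The refreshment chain has kernel $\tilde Kh=\Pi[(1+\delta)Rh]$, which is bounded on $L^2(\pi)$. Since $\Pi\delta=0$, all $f,h\in L^2(\pi)$ satisfy
$$\langle f,(\tilde K-I)h\rangle=-\mathcal E(f,h)-\langle f\delta,(I-R)h\rangle.\tag{11}$$

We first construct $\tilde\pi$. The functions $f^t=e^{t(\tilde K^*-I)}1$ are probability densities with respect to $\pi$. By (5) and (11),
$$\tfrac12\tfrac d{dt}\|f^t\|^2\le-\mathcal E(f^t)+\|\delta\|\,\|f^t\|\,\mathcal E(f^t)^{1/2}.$$
So the norm is decreasing unless $f=f^t$ satisfies
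$$\mathcal E(f)\le\|\delta\|^2\|f\|^2.\tag{12}$$

For large $p$, probability densities satisfying (12) have uniformly bounded $L^2$ norms. Otherwise, after division by their norms, a sequence of them would satisfy the hypothesis of Lemma 6, by (A3). It would have unit $L^2$ norm and tend to zero in $L^1$, contradicting uniform integrability of its squares.

Hence $\sup_t\|f^t\|\lesssim1$. A weak limit point of the time averages of $f^t$ is an invariant density $f_p=d\tilde\pi/d\pi$, with $\|f_p\|\lesssim1$.

For $f=f_p$, the left side of (11) vanishes. Taking $h=f_p$ gives (12), so $p\mathcal E(f_p)\lesssim1$. Since $\delta$ depends only on $r$,
$$\kappa_p:=\sqrt p\;\mathbb E\big[\delta\,(B-\tfrac32)\big]=\sqrt p\,(\mathbb E_\gamma w-\mathbb E_\nu w),$$
and this is bounded by (A3). Pass to a subsequence along which $\kappa_p\to\kappa$ and $f_p$ converges to $g$ as in Lemma 6.

Multiply (11) by $p$ and take $h=\psi(Y)$. Lemma 7 gives
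$$\tfrac32\int g'\psi'q=-\lim\,\langle f_p\sqrt p\,\delta,W\rangle=-\kappa\int g\,\psi'q.$$
As $\psi'$ is an arbitrary test function on the interval $\mathcal I$, we conclude that $g(y)\propto e^{-2\kappa y/3}$ there. Uniform integrability gives $\int gq=1$.

On the other hand, $d\pi_\beta/d\pi\propto e^{-2\kappa_pY/3}$. By Lemma 3, these densities are also uniformly integrable, and their difference from $g(Y)$ tends to zero in probability. Therefore $f_p-d\pi_\beta/d\pi\to0$ in $L^1$. Every subsequence has a further subsequence of this kind, which proves the first assertion.

Finally, along such a subsequence $\|\tilde\pi-\pi\|_{\mathrm{TV}}\to\frac12\int|g-1|\,q$. This is zero exactly when $\kappa=0$. ∎

Note that $\beta$ depends on neither the target nor the refreshment rate. We now compute it for the approximation in [4]. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. That approximation is
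$$\Theta(r)=\frac\pi2-\alpha,\qquad\alpha=\sqrt{\frac{2\ell(z)}{p-2}},\qquad\ell(z)=-\ln\Phi(z),\qquad z=\sqrt2\,(r-\sqrt p).\tag{13}$$
This formula does not send $r=0$ to $0$, so it needs a convention at very low speeds, which are exponentially rare. We use (13) for $r\ge r_0=\sqrt p/2$, and continue $G$ below $r_0$ as a constant multiple of the exact $G_*$. We call the result the *published calibration*.

**Proposition 9.** The published calibration satisfies (A2) and (A3), and
$$\beta=1-\frac{c_0+o(1)}{\sqrt p},\qquad c_0=\frac1{9\sqrt2}\int_{\mathbb R}(z^2+2)\,\frac{\varphi(z)^2}{\Phi(z)}\,dz\approx0.229.$$
In particular, $\liminf\|\tilde\pi-\pi\|_{\mathrm{TV}}>0$ whenever (A1) and (A4) hold.

*Proof.* For $r\ge r_0$ and large $p$, we have $\alpha\le1$. Differentiating $G=\cos^{p-1}\alpha$, the density of $z$ under $G$ in this range is $\varphi T$, where
$$T=\frac{p-1}{p-2}\cdot\frac{\sin\alpha}\alpha\,\big(e^{\alpha^2/2}\cos\alpha\big)^{p-2}.$$
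For $\alpha\le1$ we have $e^{-\alpha^4/6}\le e^{\alpha^2/2}\cos\alpha\le1$. Hence
$$\tfrac12\Phi^{1/3}\le T\le2,\qquad T=1+O\big((1+\ell^2)/p\big).$$
Conditionally on $r<r_0$, the speed stochastically dominates the law on $(0,r_0)$ with density proportional to $r^{p/2}$. It therefore has bounded moments of $\sqrt p/r$. These facts give (A2).

By Stirling's formula, the density of $z$ under $G_*$ is $(1+O(1/p))\,\varphi\,e^{\Xi}$, where
$$\Xi=p\,\big[\ln(1+t)-t+t^2/2\big],\qquad t=z/\sqrt{2p}.$$
Let $L=dG_*/dG$. On the window $|z|\le p^{1/8}$, both $e^\Xi$ and $L$ are of the form
$$1+\frac{z^3}{6\sqrt{2p}}+O\Big(\frac{1+z^6}p\Big).\tag{14}$$

Outside the window, $(1+L^2)\,dG$ has mass smaller than every power of $1/p$, even after weighting by a fixed power of $r$ or $1/r$. There are three ranges to check for $L^2dG$.

- For $z>0$, its density is $\lesssim\exp\{2p[\ln(1+t)-t]\}$.
- For $z<0$ and $r\ge r_0$, we have $\Xi\le0$, so its density is $\lesssim\varphi\,\Phi^{-1/3}$.
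- For $r<r_0$, $L$ is constant. With $z_0=-\sqrt{p/2}$, we have $G_*(r_0)\lesssim\Phi(z_0)$ and $G(r_0)\gtrsim\Phi(z_0)^{4/3}$. The mass is thus $G_*(r_0)^2/G(r_0)\lesssim\Phi(z_0)^{2/3}$.

Under both $G$ and $G_*$, it follows that $\sqrt p/r$ has mean $1+O(1/p)$. Therefore $d\gamma/d\nu=(1+O(1/p))L$, and
$$\Big\|\delta-\frac{z^3}{6\sqrt{2p}}\Big\|_{L^2(\nu)}=O(1/p).$$
This proves (A3). Since $w-\ell(z)\to0$ in probability and $w$ has bounded moments,
$$\sqrt p\;\mathbb E_\nu[\delta w]\to\frac1{6\sqrt2}\int z^3\ell\,\varphi=-\frac1{6\sqrt2}\int(z^2+2)\frac{\varphi^2}\Phi.$$
The last step uses $z^3\varphi=-[(z^2+2)\varphi]'$. Multiplying by $2/3$ and applying Theorem 8 finishes the proof. ∎

The same lemmas determine what the swap gains when it is refreshed correctly. For a stationary refreshed process, let $\sigma^2=\lim_{T\to\infty}T^{-1}\operatorname{Var}\int_0^TU(X_t)\,dt$.

**Proposition 10.** Assume (A1), (A2) and (A4). Refresh the swap from $\nu$ and the BPS from $\gamma$, both at rate $\rho$. Then $\sigma^2_{\mathrm{BPS}}/\sigma^2_{\mathrm{swap}}\to3$. Along a subsequence as in Lemma 3,
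$$\sigma^2_{\mathrm{swap}}\sim\frac{4p^2}{3\rho}\int_{\mathcal I}\frac{\Gamma^2}q,\qquad\Gamma(y)=\int_y^\infty t\,q(t)\,dt.$$

*Proof.* Let $K=\Pi R$, which is self-adjoint on $L^2(\pi)$. On mean-zero functions, $I-K\gtrsim1/p$. Otherwise Lemma 6 would produce a constant $g$ with mean zero and norm one.

Put $f=(I-K)^{-1}Y$. The function $Rf/\rho$ solves the Poisson equation for $Y$ and the refreshed generator $\mathcal A+\rho(\Pi-I)$. Hence
$$\sigma^2_{\mathrm{swap}}=\frac{2p}\rho\big(\langle Y,f\rangle-\|Y\|^2\big),\qquad\frac{\langle Y,f\rangle}p=\sup_{h\in L^2(\pi)}\big\{2\langle Y,h\rangle-p\,\mathcal E(h)\big\}.$$
The maximizers $f/p$ satisfy the hypothesis of Lemma 6. That lemma bounds the limit of the supremum from above, and Lemma 7 bounds it from below, by
$$\sup_g\Big\{2\int y\,g\,q-\tfrac32\int(g')^2q\Big\}=\tfrac23\int_{\mathcal I}\frac{\Gamma^2}q.$$
Here the Poincaré inequality for the log-concave density $q$ shows that the value is finite and that the functions $\psi$ of Lemma 7 suffice.

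For the BPS, the proofs of Lemmas 2 and 4–7 apply with $\nu=\gamma$, $w=0$ and $\omega=u$. A bounce maps $a$ to $-a$, and the function $k=a/2+|a|^3/6$ solves $\mathcal A_\infty k=\frac12-B$. The limiting mean and variance of $B$ are now $\frac12$, which replaces $\frac32$ throughout. ∎

## 4. Example: Gaussian Target

Let $\pi=\mathrm N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded above and away from zero, and fix $\rho>0$. This includes the setting of the Gaussian experiment in [4], where $\Sigma=I$ and $\rho=0.2$.

Here $2U\sim\chi_p^2$, so $q$ is the $\mathrm N(0,\frac12)$ density. By Theorem 8 and Proposition 9, the published calibration asymptotically samples $\mathrm N(0,(1+c_0/\sqrt p)\Sigma)$. Under $\tilde\pi$, the variable $Y$ converges to $\mathrm N(c_0/2,\frac12)$, a shift of about $0.16$ standard deviations. Consequently
$$\|\tilde\pi-\pi\|_{\mathrm{TV}}\to2\,\Phi\Big(\frac{c_0}{2\sqrt2}\Big)-1\approx0.064.$$
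Any fixed number of coordinates has asymptotically the correct law, so coordinate trace plots cannot be expected to reveal this error.

For the exact calibration, Proposition 10 applies with $\Gamma=q/2$. It gives $\sigma^2_{\mathrm{swap}}\sim p^2/(3\rho)$, against $p^2/\rho$ for the BPS, at the same mean number of events per unit time. This is consistent with the modest improvement reported in [4].

## 5. Example: Multivariate Student Target

A slightly tempered heavy-tailed density need not be integrable. This suggests examining the Student target with $d$ degrees of freedom,
$$U(x)=\frac{p+d}2\ln\Big(1+\frac{|x|^2}d\Big).$$
Theorem 8 does not cover it, so we argue directly, by the method of Lamperti [20]. Define
$$c_1=-\frac1{12\sqrt\pi}\int z^3\sqrt{2\ell(z)}\,\varphi(z)\,dz\approx0.089.$$
This constant is positive because $\ell$ is strictly decreasing.

**Theorem 11.** For each $c<c_1$ there is a $p_0$ such that the following holds for all $p\ge p_0$, $0<d\le c\sqrt p$ and $\rho>0$. Under the published calibration, the refreshment chain tends to infinity almost surely. In particular, the process has no invariant probability distribution.

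*Proof.* We count explosion as reaching infinity. By Lemma 2, it does not occur from an absolutely continuous initial law. Fix $p,d,\rho$, and let $|x|\to\infty$ with $n=x/|x|$ fixed. Let $\Delta$ be the displacement from $x$ up to the next refreshment time $\tau$, with initial velocity $V\sim\gamma$.

Put $t_*=\ln^2|x|$. Let $\Omega$ be the event that $\tau\le t_*$ and no speed before $\tau$ exceeds $t_*$. A bounce produces a speed above $t_*$ only if $\theta>\Theta(t_*)$. While the speed is at most $t_*$, such bounces occur at rate at most $t_*\cos\Theta(t_*)\sup|\nabla U|$. By (13), $\cos\Theta(r)$ has Gaussian decay in $r$. So $\mathbb P(\Omega^c)$ is smaller than every power of $1/|x|$.

On $\Omega$, we have $|\Delta|\le t_*^2$, and $\nabla U=(p+d)(n+o(1))/|x|$ along the path. The probability of $\Omega$ together with at least one bounce is $O(t_*^2/|x|)$, and with at least two it is $O(t_*^4/|x|^2)$. With no bounce, $\Delta=\tau V$. A single bounce at time $t$ adds $(\tau-t)(F(V)-V)$.

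The function $\cos\theta\cdot\Theta^{-1}(\theta)$ is bounded, so $|x|\,\lambda\,|F(V)-V|$ is dominated by a multiple of $1+|V|^2$. Dominated convergence gives
$$|x|\,\mathbb E[\Delta;\Omega]\to-\frac{(p+d)\beta_\infty}{\rho^2}\,n,\qquad\mathbb E[\Delta\Delta^T;\Omega]\to\frac2{\rho^2}I,$$
where
$$\beta_\infty=\mathbb E_\gamma\big[(V\cdot n)_+\,(V-F(V))\cdot n\big]=\frac12+\frac{\mathbb E_G[r]\;\mathbb E_{G_*}[\cos\Theta(r)]}{\sqrt{2\pi}}.$$
For the last equality, note that $(v\cdot n)_+\,d\gamma$ has mass $1/\sqrt{2\pi}$. After normalization, $r$ and $\Theta^{-1}(\theta)$ are independent with laws $G_*$ and $G$.

The proof of Proposition 9 gives $\mathbb E_Gr=\sqrt p\,(1+O(1/p))$. On its window,
$$\sqrt p\cos\Theta=\sqrt{2\ell}\,\big(1+O((1+\ell)/p)\big).$$
Since $\int\sqrt{2\ell}\,\varphi=\sqrt{\pi/2}$, expansion (14) yields $\beta_\infty=1-c_1/\sqrt p+O(1/p)$. For $p\ge p_0$, we therefore have $(p+d)\beta_\infty<p-3$.

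Let $f(x)=\min(1,1/|x|)$. Taylor's theorem on $\Omega$ gives
$$\mathbb Ef(x+\Delta)-f(x)=\frac{(p+d)\beta_\infty-(p-3)+o(1)}{\rho^2|x|^3},$$
which is negative for large $|x|$.

Fix a large radius $L$. By optional stopping, the chain started outside the ball of radius $2L$ ever enters the ball of radius $L$ with probability at most $\frac12$. From the smaller ball, a flight without bounces leaves the larger one with probability bounded below. So the smaller ball is visited finitely often, almost surely. As $L$ is arbitrarily large, the result follows. ∎

## 6. Discussion

The approximation of [4] is accurate at each step, since its matched law is within $O(p^{-1/2})$ of $\gamma$ in total variation. This is exactly the size of error that the dynamics amplify to order one. The quantity $U-B$ is nearly conserved between refreshments, so $U$ relaxes only over order $p$ of them. The errors accumulate to order $\sqrt p$, which is the standard deviation of $U$. Within the range (A4), refreshing less often slows the error and the relaxation equally, which is why $\rho$ drops out.

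The BPS cannot suffer in this way, because every isotropic refreshment law is exact for it. The swap stores an angle in its speed and releases it at the next bounce. This raises the variance of $B$ from $\frac12$ to $\frac32$, which gives the factor three of Proposition 10. It also makes the law of the speed matter.

The bias can be removed in either of two ways. One may keep the approximate calibration and refresh from its matched law $\nu$, which is exact in every dimension by Lemma 2. Alternatively, one may evaluate the exact calibration as $\Theta(r)=\arcsin\exp\{\ln G_*(r)/(p-1)\}$, which needs only the logarithm of a regularized incomplete gamma function.

Our proofs give no rate of convergence in Theorem 8. They do not cover stochastic gradients, or the regime $\rho\asymp\sqrt p$ that corresponds to [10,11]. The decimal values of $c_0$ and $c_1$ come from numerical quadrature, but the theorems use only their exact expressions and signs.

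## References

1. Davis, M.H.A. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. *J. R. Stat. Soc. B* 46, 1984.
2. Fearnhead, P.; Bierkens, J.; Pollock, M.; Roberts, G.O. Piecewise deterministic Markov processes for continuous-time Monte Carlo. *Statist. Sci.* 33, 2018.
3. Bouchard-Côté, A.; Vollmer, S.J.; Doucet, A. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* 113, 2018.
4. Terenin, A.; Thorngren, D. A piecewise deterministic Markov process via $(r,\theta)$ swaps in hyperspherical coordinates. arXiv:1807.00420, 2018.
5. Huggins, J.H.; Zou, J. Quantifying the accuracy of approximate diffusions and Markov chains. *AISTATS*, 2017.
6. Durmus, A.; Guillin, A.; Monmarché, P. Piecewise deterministic Markov processes and their invariant measures. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.
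7. Bertazzi, A.; Bierkens, J.; Dobson, P. Approximations of piecewise deterministic Markov processes and their convergence properties. *Stochastic Process. Appl.* 154, 2022.
8. Andrieu, C.; Durmus, A.; Nüsken, N.; Roussel, J. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.* 31, 2021.
9. Lu, J.; Wang, L. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32, 2022.
10. Bierkens, J.; Kamatani, K.; Roberts, G.O. High-dimensional scaling limits of piecewise deterministic sampling algorithms. *Ann. Appl. Probab.* 32, 2022.
11. Shiba, H.; Kamatani, K. Diffusive scaling limits of forward event-chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087, 2026.
12. Deligiannidis, G.; Paulin, D.; Bouchard-Côté, A.; Doucet, A. Randomized Hamiltonian Monte Carlo as scaling limit of the bouncy particle sampler and dimension-free convergence rates. *Ann. Appl. Probab.* 31, 2021.
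13. Bierkens, J. Scaling results for piecewise deterministic Monte Carlo: a survey. arXiv:2607.22449, 2026.
14. Bakry, D.; Gentil, I.; Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
15. Michel, M.; Durmus, A.; Sénécal, S. Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. *J. Comput. Graph. Statist.* 29, 2020.
16. Andrieu, C.; Livingstone, S. Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49, 2021.
17. Lyons, T.J.; Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
18. Kuwae, K.; Shioya, T. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.* 11, 2003.
19. Lebowitz, J.L.; Rost, H. The Einstein relation for the displacement of a test particle in a random environment. *Stochastic Process. Appl.* 54, 1994.
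20. Lamperti, J. Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* 1, 1960.
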